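# SELECT, ROUTE, OR FUSE? ONE RANKING FOR RECALL AT EVERY CUTOFF UNDER LIMITED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The re-ranker that wins under one metric can lose under another, so deployment usually starts by committing to a metric. We show that fusing the candidates can make this commitment unnecessary. Consider any family of rankers, possibly infinite, whose pairwise document comparisons have VC dimension $v$. From $O((v+\ln\frac1{\epsilon\delta})/\epsilon^2)$ i.i.d. labeled queries we learn one randomized ranker whose recall at every cutoff is, with probability $1-\delta$, at most $\epsilon$ below the best that any member reaches at that cutoff. The budget does not depend on the pool size, and relevance is not modeled. With at most one relevant document per query, the same ranker is therefore near-best for reciprocal rank, average precision and nDCG at once. For every family, the budget is optimal up to the term $\ln(1/\epsilon)$. By contrast, routing among the members has worst-case regret $1/e$ across metrics, even with unlimited labels. For metrics of the first among several relevant documents, a constant factor must be lost, and we attain the best factor possible. The results are statistical: we do not give an efficient algorithm for infinite families.

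## 1 INTRODUCTION

Test-time adaptation turns one re-ranker into a continuum of them, indexed by step sizes and loss weights. Anonymous (2027) study whether to skip adaptation, apply it everywhere, or route it with a gate. Their certified policy selection (CPS) answers this for one metric and a finite list of actions. They also show that enlarging the list reverses recommendations, and they conclude that the decision is relative to the action set, the incumbent and the metric. Can a small labeled sample support one deployment that is right for the whole continuum and for all cutoffs?

Choosing among the actions cannot do this. Suppose a query's relevant document is $a$, $b$ or $c$, with probabilities 0.40, 0.35 and 0.25. The retriever returns $a$ followed by an irrelevant document, and the adapted scorer returns $c,b$. The retriever wins on Recall@1, by 0.40 to 0.25, and loses on Recall@2, by 0.40 to 0.60. No mixture of the two is best on both. The list $a,b$ is, with 0.40 and 0.75.

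Such a list exists by the probability ranking principle (Robertson, 1977). That principle, however, needs the relevance probability of every document for every query. We prove a finite-sample counterpart that never estimates these probabilities. Our contributions are:

- **One ranking for all cutoffs (Theorem 1).** For any family with finite comparison dimension, one learned policy matches the upper envelope of the family's recall curves, up to an error independent of the pool size. It does so on every segment of traffic in a fixed finite family of gates.
- **A nearly tight label budget (Corollary 1).** Apart from additive terms in $\ln(1/\epsilon)$ and the logarithm of the number of gates, this costs no more, up to a constant, than optimizing Recall@1 on pools of two documents.
- **What routing cannot do (Proposition 1).** With unlimited labels, the worst-case regret of the best router across metrics is exactly $1/e$.
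- **Several relevant documents (Propositions 2–3).** For metrics of the first relevant position, Theorem 1 attains the factor that would be optimal if the distribution were known. For one fixed metric with a cutoff, no factor is lost.

## 2 PROBLEM SETUP

**Queries and actions.** A query $q=(x,D)$ consists of a context $x$ and a finite pool $D$ of documents from a corpus. Its label is a set $R\subseteq D$ of at most $s\ge1$ relevant documents. A *condition* is any distribution of labeled queries $z=(q,R)$, and pool sizes are unrestricted. Each action $\theta\in\Theta$ assigns to each context a strict total order $\succ_{\theta,x}$ of the corpus, and so ranks every pool. A *policy* maps $q$ to a random ordering of $D$. We assume the usual measurability of empirical maximizers, which is automatic on countable sample spaces.

**Comparison dimension.** The *comparison dimension* of $\Theta$ is the VC dimension of the functions
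$$(x,y,y')\mapsto \mathbb 1[y\succ_{\theta,x}y'],\qquad\theta\in\Theta .$$
We write $v\ge1$ for a known upper bound on it. A family of $K$ actions has comparison dimension at most $\log_2K$.

**Metrics and gates.** Let $T_a$ be the position of the first relevant document under an action or policy $a$, with $T_a=\infty$ if $R$ is empty. A *metric* is a nonincreasing function $w$ from positions to $[0,1]$ with $w(\infty)=0$. Its value is $V_w(a)=\mathbb E\,w(T_a)$. Reciprocal rank is $w(t)=1/t$. When $s=1$, average precision and nDCG also have this form.

Let $\mathcal G$ be a finite family of gates $g(q)\in\{0,1\}$, fixed before labeling and containing the constant gate $1$. Define the hit curves and their envelope by
$$F_a(g,k)=\mathbb E\big[g(q)\mathbb 1[T_a\le k]\big],\qquad F^\star(g,k)=\sup_{\theta\in\Theta}F_\theta(g,k).$$
Put $k_u=\sup\{t:w(t)>u\}$, with $\sup\emptyset=0$, and read $F_a(g,\infty)$ as a limit. Then
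$$\mathbb E[g(q)\,w(T_a)]=\int_0^1F_a(g,k_u)\,du. \tag{1}$$
A guarantee at every cutoff is thus a guarantee for every metric.

**Recall and graded relevance.** Suppose instead that the label assigns gains $\gamma(y)\ge0$ with $\sum_y\gamma(y)\le1$. Draw $R=\{y\}$ with probability $\gamma(y)$, and $R=\emptyset$ otherwise. Then $V_w(a)=\mathbb E\sum_y\gamma(y)\,w(\text{position of }y)$. The case $s=1$ therefore covers all these additive metrics. Uniform gains on the relevant set make $F_a(1,k)$ equal to Recall@$k$, *for any number of relevant documents*.

**Adaptation.** Take the recipe of Anonymous (2027) with a fixed embedding dimension and bounded numbers of anchors and steps. Suppose that anchors and negatives are chosen before adaptation, and include them in $x$. Let all real hyperparameters vary freely, and break score ties by a fixed order. Each comparison is then given by one formula over the real exponential field, with boundedly many inputs. Such families have finite VC dimension (Wilkie, 1996; Laskowski, 1992). So the whole continuum has a finite $v$ that does not depend on the pool. Adding finitely many rankers, such as the retriever and the incumbent, keeps $v$ finite.

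## 3 WHEN CAN ONE RANKING SERVE EVERY METRIC?

A *router* is a policy that draws an action from a distribution depending on $q$. Selection and gating on any label-free signal are special cases. Appendix A contains all proofs.

**Proposition 1 (The limit of routing).**

*(i) For every finite $\Theta$ and every condition, some router $\pi$ has $V_w(\pi)\ge\max_\theta V_w(\theta)-1/e$ for all metrics $w$.*

*(ii) For every $\rho<1/e$ there are a finite $\Theta$ and a condition with $s=1$ in which every router has regret above $\rho$ under some metric.*

More labels cannot reduce this loss, so we allow orderings that no action produces. Their power is measured by one constant. Let $\kappa_s$ be the largest $\kappa$ with the following property: for every finite pool and every *known* distribution of sets $R$ with $|R|\le s$, some random ordering satisfies
$$\Pr(T\le k)\ge\kappa\max_{|S|\le k}\Pr(S\cap R\ne\emptyset)\qquad\text{for all }k .$$

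**Proposition 2 (The limit of any policy).** *We have $\kappa_1=1$, and $1-1/e\le\kappa_s\le9/10$ for $s\ge2$. For every $\kappa>\kappa_s$ there are a finite $\Theta$, a condition and $c>0$ such that every policy $\pi$ has $F_\pi(1,k)\le\kappa F^\star(1,k)-c$ for some $k$.*

The bounds on $\kappa_s$ are classical in substance. The question is whether few labels suffice to reach this factor.

Uniform convergence does not answer it. Let $y_0$ be the relevant document in the pool $y_0,\dots,y_N$, and let the context hold $N$ fair bits. Action $j$ keeps this order, except that it moves $y_j$ to the top when bit $j$ is one. Each comparison is reversed by at most one action, so we may take $v=1$. Every action has Recall@1 equal to $1/2$. Yet if $N\gg2^n$, some action is very likely perfect on $n$ sampled queries.

In this example the inflated score is attainable, by the policy that puts $y_0$ first. The next section shows that this is a general fact.

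## 4 ENVELOPE FUSION

Algorithm 1 uses a pilot sample to choose at most $n$ cutoffs per gate. For each chosen gate and cutoff $k$, it learns a set of at most $k$ documents (Lemma 2). These sets need not be nested, so it merges them into one ordering (Lemma 3).

---

**Algorithm 1** Envelope Fusion

**Input:** $\Theta$, $\mathcal G$, $v$, $s$; a factor $\kappa\in[0,\kappa_s]$; a pilot of $n$ labeled queries; further labeled queries $z_1,\dots,z_n$.

1. Let $\hat F(g,k)$ be the maximum over $\theta$ of the pilot average of $g(q)\mathbb 1[T_\theta\le k]$.
2. Let $\mathcal E=\{(g,k):\hat F(g,k)>\hat F(g,k-1)\}$. Set $\lambda_e=1$ for $e\in\mathcal E$, and $\beta=\sqrt{2\ln(2n|\mathcal G|)/n}$.
3. **For** $t=1,\dots,n$:
   - For each $e=(g,k)$, train the rule $S_{t,e}(\cdot)$ of Lemma 2 on $z_1,\dots,z_{t-1}$.
   - Let $\pi_t(q)$ be the ordering of Lemma 3 for the sets $S_{t,e}(q)$ and weights $\lambda_e\,g(q)$.
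   - On $z_t$, compute $a_{t,e}=g(q_t)\Pr(S_{t,e}(q_t)\cap R_t\neq\emptyset)$ and $b_{t,e}=g(q_t)\Pr(T_{\pi_t}\le k)$, over internal randomness only.
   - Multiply each $\lambda_e$ by $\exp(\beta(\kappa a_{t,e}-b_{t,e}))$.
4. **Return** $\hat\pi$, which answers each query with a uniformly chosen $\pi_t$.

---

**Theorem 1 (One ranking attains the envelope).** *Let $\Theta$ have comparison dimension at most $v$, let $\mathcal G$ be finite and fixed in advance, and let $0\le\kappa\le\kappa_s$. Suppose the $2n$ labeled queries are i.i.d. from a condition with $|R|\le s$. With probability at least $1-\delta$, simultaneously for all $g\in\mathcal G$ and all $k\ge1$,*
$$F_{\hat\pi}(g,k)\ \ge\ \kappa\max\{F^\star(g,k),\hat F(g,k)\}-\epsilon_n,\qquad 
\epsilon_n=C\sqrt{\frac{v\ln(2s)+\ln(2n|\mathcal G|/\delta)}{n}},$$
*where $C$ is an absolute constant. For $s=1$, and hence for recall, one may take $\kappa=1$.*

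The benchmark may use a different action for each cutoff and each gate. It also includes the overfitted pilot score $\hat F$, which no action need come close to on new queries.

**From pools to a few comparisons.** Say that $f:\Theta\to[0,1]$ has *weight at most $B$* if some finitely supported measure $\mu$ on comparisons, of total mass at most $B$, satisfies
$$|f(\theta)-f(\theta')|\le\mu\{\text{comparisons on which }\theta,\theta'\text{ differ}\}\qquad\text{for all }\theta,\theta'.$$
The hit indicator $\mathbb 1[T_\theta\le k]$ can have weight of the order of the pool size. We replace it by an upper bound of small weight whose average is nearly achievable.

**Lemma 1 (Achievable majorants).** *Fix $q$, integers $k,r\ge1$, and a finitely supported distribution $Q$ on $\Theta$. There is a random set $S\subseteq D$ with $|S|\le k$ such that every $R$ with $|R|\le s$ admits a function $\varphi:\Theta\to[0,1]$ for which*

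*(a) $\varphi(\theta)\ge\mathbb 1[T_\theta\le k]$ for all $\theta$;*

*(b) $\varphi$ has weight at most $sr^2$;*

*(c) $\Pr(S\cap R\ne\emptyset)\ge\mathbb E_Q\varphi-3s/r$.*

We take $Q$ to be the law of the best action on a random half of the training data. We also randomize $r$, which avoids a logarithmic factor in the rate.

**Lemma 2 (One cutoff).** *Fix $g$, $k$ and $t$. There is a rule that maps an unordered sample of $t-1$ labeled queries and a new query to a random set of at most $k$ documents, with the following property. For any $z_1,\dots,z_t$, let $S_{-i}$ be its output on $q_i$ when trained on the other examples. Then, with $T_{\theta,i}$ the first relevant position on $z_i$,*
$$\sum_{i=1}^tg(q_i)\Pr(S_{-i}\cap R_i\ne\emptyset)\ \ge\ \max_\theta\sum_{i=1}^tg(q_i)\mathbb 1[T_{\theta,i}\le k]-C\sqrt{tv\ln(2s)} .$$

**Lemma 3 (One ordering for many sets).** *Fix a pool, finitely many random sets $S_e$ with $|S_e|\le k_e$, weights $\lambda_e\ge0$, and $0\le\kappa\le\kappa_s$. Some random ordering satisfies, for every $R$ with $|R|\le s$,*
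$$\sum_e\lambda_e\Pr(T\le k_e)\ \ge\ \kappa\sum_e\lambda_e\Pr(S_e\cap R\neq\emptyset).$$

**Consequences for deployment.** In the three corollaries, $s=1$, $\kappa=1$, and the assumptions of Theorem 1 hold.

**Corollary 1 (How many labels).** *Let $\epsilon,\delta$ be below a small absolute constant. Then*
$$O\!\left(\frac{v+\ln(|\mathcal G|/(\epsilon\delta))}{\epsilon^2}\right)$$
*labeled queries give, with probability $1-\delta$, $V_w(\hat\pi)\ge\sup_\theta V_w(\theta)-\epsilon$ for all metrics $w$, and the same on every gated segment. Conversely, for every $\Theta$ of comparison dimension exactly $v\ge1$, any procedure that achieves this in all conditions needs $\Omega((v+\ln(1/\delta))/\epsilon^2)$ labeled queries. The lower bound holds already for Recall@1 on pools of size two.*

Write $\mathrm{Route}_g(a,a')$ for the policy that uses $a'$ where $g=1$ and $a$ elsewhere.

**Corollary 2 (Little is left to route).** *Let $\mathcal G$ be closed under complements. On the event of Theorem 1, for all $w$, all $g\in\mathcal G$ and all $\theta,\theta'\in\Theta$,*
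$$V_w(\mathrm{Route}_g(\theta,\theta'))\le V_w(\hat\pi)+2\epsilon_n,\qquad V_w(\mathrm{Route}_g(\hat\pi,\theta))\le V_w(\hat\pi)+\epsilon_n .$$

**Corollary 3 (Certify first, choose the metric later).** *Evaluate $\hat\pi$ and any fixed incumbent $b$ on $n$ fresh labeled queries, and put $\tau=\sqrt{2\ln(4/\delta)/n}$. Choose any metric $w$, possibly after seeing all the data. Deploy $\hat\pi$ if its empirical gain over $b$ exceeds $\tau$, and otherwise keep $b$. With probability at least $1-2\delta$, the deployed policy has value at least $V_w(b)$ and at least $\sup_\theta V_w(\theta)-\epsilon_n-2\tau$.*

For $s\ge2$, the factor $\kappa_s$ is the price of serving all cutoffs together. It disappears for one fixed metric such as MRR@10.

**Proposition 3 (One metric, several relevant documents).** *Let $\Theta$ have comparison dimension at most $v$, let $|R|\le s$, and fix a metric $w$ that vanishes beyond position $k_0$. From $n$ i.i.d. labeled queries one can learn a policy $\hat\pi$ such that, with probability $1-\delta$,*
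$$V_w(\hat\pi)\ge\sup_\theta V_w(\theta)-C\sqrt{\big(v\ln(2sk_0)+\ln(2/\delta)\big)/n}.$$

## 5 RELATED WORK

CPS (Anonymous, 2027) selects from a finite list for a fixed metric. Tewari & Chaudhuri (2015) obtain ranking bounds with little or no dependence on list length, for Lipschitz surrogate losses and norm-bounded linear scorers. Raman et al. (2023) treat ranking losses over a fixed finite label set. Daniely & Shalev-Shwartz (2014) remove the dependence on the number of labels for linear top-1 prediction and show that optimal multiclass learners must be improper; the example in Section 3 is in their spirit. Later work learns a label, or a list of one fixed size, by first building a short menu (Brukhim et al., 2022; Cohen et al., 2025; Pabbaraju, 2026). Theorem 1 covers all list sizes with one ordering, for any family of finite comparison dimension.

Serving many losses with one predictor is the aim of omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025), and serving many segments is the aim of multi-group learning (Tosh & Hsu, 2022). Our merging loop is an instance of approachability with exponential weights (Blackwell, 1956; Lee et al., 2022). Applied directly, that method pays for the logarithms of the numbers of actions and cutoffs. Lemmas 1–2 and the in-sample benchmark remove both costs.

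We also borrow bagging (Breiman, 1996; Larsen, 2023), offset Rademacher processes (Liang et al., 2015), and the reverse-martingale conversion of leave-one-out bounds (Aden-Ali et al., 2023; Dughmi et al., 2025). The shortlist in Lemma 1 was suggested by stable committees (Cheng et al., 2020). The constant $1/e$ comes from the same calculation as in minimax-regret pricing (Bergemann & Schlag, 2008).

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** Traffic is i.i.d., and the learned policy is randomized. We count labeled queries, each of which must supply its relevant set in the whole pool, or one sampled relevant document for additive metrics. Algorithm 1 optimizes over exponentially many subsamples; Appendix A.7 gives a polynomial-time version only for finite $\Theta$ and $s=1$. We report no experiments and do not optimize constants. The value of $\kappa_s$ for $s\ge2$ and the need for the term $\ln(1/\epsilon)$ are left open. Average precision with several relevant documents is not covered.

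**Conclusion.** For recall and other position discounts of one normalized gain, the conflict between metrics comes from requiring the deployed ranking to be one of the candidates. A fused ranking can match every candidate at every cutoff, for nearly the number of labels needed to learn to order two documents.

## A PROOFS

The letter $C$ denotes an absolute constant that may change between lines. We omit the argument $g$ when it is the constant gate.

### A.1 PROPOSITION 1

*(i).* Draw $u\in[1/e,1]$ with density $1/u$. Deploy an action that reaches hit probability $u$ at the smallest possible cutoff, or any action if none reaches it. For every $k$ with $F^\star(k)\ge u$, this action has $F(k)\ge u$. Hence the mixture has
$$F(k)\ge\int_{1/e}^{1}u\,\mathbb 1[u\le F^\star(k)]\,\frac{du}u\ge F^\star(k)-\frac1e .$$
Now apply (1).

*(ii).* We may assume $\rho>0$. Use a single query whose pool holds $y_1,\dots,y_m$ and $m^2$ irrelevant documents. One uniformly chosen $y_i$ is relevant. Action $j\le m$ places $y_1,\dots,y_j$ among positions $(j-1)m+1,\dots,jm$, and the other $y_i$ after position $m^2$.

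A router is then a probability vector $p$. Its hit probability at cutoff $jm$ is $H_j=\sum_{l\le j}p_l\,l/m$, whereas $F^\star(jm)=j/m$. Regret at most $\rho$ at these cutoffs requires $mH_j\ge(j-\rho m)_+$. With $H_0=0$, summation by parts gives
$$1=\sum_{j=1}^m\frac mj(H_j-H_{j-1})=H_m+\sum_{j<m}\frac{mH_j}{j(j+1)}\ \ge\ 1-\rho+\sum_{j<m}\frac{(j-\rho m)_+}{j(j+1)} .$$
As $m\to\infty$, the right side tends to $1-\rho+\int_\rho^1(u-\rho)u^{-2}du=\ln(1/\rho)>1$. This is a contradiction for large $m$. □

### A.2 PROPOSITION 2

For $s=1$, sorting by probability of relevance is optimal at every cutoff. For any $s$, the function $S\mapsto\Pr(S\cap R\neq\emptyset)$ is monotone and submodular and vanishes on $\emptyset$. The first $k$ greedy choices therefore achieve at least $1-1/e$ times its maximum over sets of size $k$ (Nemhauser et al., 1978).

For the upper bound we use a variant of Cooper's example (see Robertson, 1977). Let $R$ be $\{a,b\},\{a,c\},\{b\},\{c\}$ with probabilities $\frac13,\frac13,\frac16,\frac16$. The optimal hit probabilities at cutoffs 1 and 2 are $2/3$ and $1$. If $a$ is ranked first with probability $p$, the ratios to these optima are at most $3/4+p/4$ and $1-p/6$. Their minimum is at most $9/10$.

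Finally, let $\kappa>\kappa_s$. Take a pool and a distribution for which $\kappa$ is unattainable, and let $\Theta$ contain all orderings of the pool. The function $\max_k(\kappa F^\star(k)-F_\pi(k))$ is positive and continuous on the compact set of random orderings. Its minimum is the required $c$. □

### A.3 LEMMA 1

Let $h(t)=\min\{1,(1-(t-k)r/k)_+\}$. For $y\in W\subseteq D$, put
$$\psi_W(\theta,y)=h(\text{position of }y\text{ when }\theta\text{ orders }W).$$
Since $h$ vanishes from $k+k/r$ on, $\sum_{y\in W}\psi_W(\theta,y)\le2k$. The function $h$ is $(r/k)$-Lipschitz, and the position of $y$ is one plus the number of documents of $W$ that beat it. So $\psi_W(\cdot,y)$ has weight at most $r^2$ whenever $|W|\le rk$.

*The shortlist.* Start with $D$. While more than $rk$ documents remain, take a set $W$ of exactly $rk$ of them. By averaging, some $y\in W$ has $\mathbb E_Q\psi_W(\theta,y)\le2/r$. Delete this $y$ and record $W(y)=W$. Let $L$ be the set of survivors, and put $W(y)=L$ for $y\in L$. All choices follow a fixed rule that does not use $R$.

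*The set.* Draw $\theta\sim Q$ and let $L_\theta=\{y\in L:\psi_L(\theta,y)>0\}$, so that $|L_\theta|\le k+k/r$. Let $S$ be a uniformly random subset of $L_\theta$ of size $\min\{k,|L_\theta|\}$. Each member of $L_\theta$ is kept with probability at least $1-1/r$.

*The majorant.* Put $\varphi(\theta)=\max_{y\in R}\psi_{W(y)}(\theta,y)$, with $\varphi=0$ if $R$ is empty. Passing to a subset of the pool never worsens a document's position, which gives (a). The weight of a maximum is at most the sum of the weights, which gives (b). Lastly,
$$\mathbb E_Q\varphi\le\Pr(R\cap L_\theta\ne\emptyset)+\sum_{y\in R\setminus L}\mathbb E_Q\psi_{W(y)}(\theta,y)\le\Pr(S\cap R\ne\emptyset)+\frac1r+\frac{2s}r,$$
which gives (c). □

### A.4 AN OFFSET BOUND

**Lemma 4.** *Let $f_1,\dots,f_t:\Theta\to[0,1]$ have weight at most $B\ge1$, and let $\xi_i$ be independent uniform signs. Then*
$$\mathbb E\sup_\theta\sum_i\xi_if_i(\theta)\le C\sqrt{tv\ln(2B)}. \tag{2}$$
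*For $\eta,\rho\in(0,1]$,*
$$\mathbb E\sup_\theta\sum_i(\xi_i-\eta)f_i(\theta)\le\frac{Cv\ln(2B/\rho)}\eta+C\rho\sqrt{tv\ln(2B/\rho)}+\eta t\rho^2. \tag{3}$$

*Proof.* We use two standard results.

- Under any probability measure, a binary class of VC dimension at most $v$ has a cover of disagreement radius $a\in(0,1]$ with at most $e(v+1)(2e/a)^v$ members (Haussler, 1995).
- For $A\subset\mathbb R^t$ with Euclidean covering numbers $N(A,u)$, Dudley's bound gives $\mathbb E\sup_{a\in A}\langle\xi,a\rangle\le C\int_0^\infty\sqrt{\ln N(A,u)}\,du$.

Add the measures that witness the weights of the $f_i$. Their total mass is at most $tB$, and if it is zero the claims are trivial. Normalize and apply Haussler's bound with $a=u^2/B$, for $u\in(0,1]$. This gives a net $\Theta_u$ with $\ln|\Theta_u|\le Cv\ln(2B/u)$ such that each $\theta$ has a $\theta'\in\Theta_u$ with
$$\sum_i|f_i(\theta)-f_i(\theta')|\le tu^2 .$$
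The corresponding Euclidean distance is at most $u\sqrt t$. Dudley's bound yields (2).

For (3), take $\theta'\in\Theta_\rho$ as above. Then
$$\sum_i(\xi_i-\eta)f_i(\theta)\le\sum_i(\xi_i-\eta)f_i(\theta')+\sum_i\xi_i\big(f_i(\theta)-f_i(\theta')\big)+\eta t\rho^2 .$$
For $f\in[0,1]$ we have $\mathbb E\,e^{2\eta(\xi_i-\eta)f}\le e^{2\eta^2(f^2-f)}\le1$. The expected maximum of the first sum over $\Theta_\rho$ is therefore at most $\ln|\Theta_\rho|/(2\eta)$.

The difference vectors in the second sum have norm at most $\rho\sqrt t$. For $u\le\rho$, they are covered at radius $u\sqrt t$ by $|\Theta_u||\Theta_\rho|$ points. Dudley's bound gives the middle term of (3). □

### A.5 LEMMA 2

Replace $R_i$ by $\emptyset$ wherever $g(q_i)=0$, so that the gate can be ignored. Write $U_i(\theta)=\mathbb 1[T_{\theta,i}\le k]$ and $\alpha=\sqrt{v\ln(2s)/t}$. If $\alpha>1$, any rule works, so assume $\alpha\le1$. Let $J\ge0$ be the largest integer with $2^J\alpha\le1$.

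*The rule.* For each multiset $A$ of labeled queries, fix an action $\theta(A)$ with the most hits on $A$. Let $Q$ be the law of $\theta(A)$ when $A$ keeps each training example independently with probability $1/2$. Draw a level $I\in\{0,\dots,J\}$ with
$$\Pr(I<j)=\eta_j:=2^j\alpha\qquad(1\le j\le J).$$
Return the set of Lemma 1 with $r=s4^I$.

*Training hits.* Fix $z_1,\dots,z_t$. Let $\sigma\in\{0,1\}^t$ be uniform and put $\theta_\sigma=\theta(\{z_i:\sigma_i=1\})$. Write $E_i^cf=\mathbb E[f(\theta_\sigma)\mid\sigma_i=c]$. The distribution $Q_i$ that the rule computes without $z_i$ is the law of $\theta_\sigma$ given $\sigma_i=0$.

For every $\theta$ we have $\sum_i\sigma_iU_i(\theta_\sigma)\ge\sum_i\sigma_iU_i(\theta)$. Taking expectations gives
$$\max_\theta\sum_iU_i(\theta)\le\sum_iE_i^1U_i. \tag{4}$$

*A decreasing chain.* Let $\varphi_{i,j}$ be the majorant of Lemma 1 for $q_i,R_i,Q_i$ and $r=s4^j$. These functions depend on the whole sample, but not on the realized $\sigma$. Put
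$$f_{i,j}=\min_{0\le l\le j}\varphi_{i,l},\qquad d_{i,j}=f_{i,j-1}-f_{i,j}\in[0,1].$$
Weights are subadditive under minima and differences, so both functions have weight at most $B_j=4s^316^j$. By Lemma 1(a),
$$U_i\le f_{i,J}=f_{i,0}-\sum_{j=1}^Jd_{i,j}. \tag{5}$$

*From training to held-out expectations.* By (2),
$$\sum_i\big(E_i^1f_{i,0}-E_i^0f_{i,0}\big)=2\,\mathbb E\sum_i(2\sigma_i-1)f_{i,0}(\theta_\sigma)\le C\alpha t. \tag{6}$$
For $j\ge1$, put $\xi_i=1-2\sigma_i$ and $\eta_j'=\eta_j/(2-\eta_j)\in[\eta_j/2,\eta_j]$. Then
$$\sum_i\big((1-\eta_j)E_i^0d_{i,j}-E_i^1d_{i,j}\big)=(2-\eta_j)\,\mathbb E\sum_i(\xi_i-\eta_j')\,d_{i,j}(\theta_\sigma).$$
Apply (3) with $\rho=2^{-j}$. Since $v\ln(2B_j2^j)\le Cj\alpha^2t$, the last display is at most
$$C\left(\frac{j\alpha^2t}{2^j\alpha}+2^{-j}\sqrt j\,\alpha t+2^j\alpha t\,4^{-j}\right)\le Cj2^{-j}\alpha t. \tag{7}$$
These errors sum to at most $C\alpha t$. Combining (4)–(7) and using $\Pr(I\ge j)=1-\eta_j$,
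$$\max_\theta\sum_iU_i(\theta)\le\sum_iE_i^0\Big[f_{i,0}-\sum_{j=1}^J(1-\eta_j)d_{i,j}\Big]+C\alpha t=\sum_i\mathbb E_I\,E_i^0f_{i,I}+C\alpha t .$$

*Achieving the majorants.* Since $f_{i,j}\le\varphi_{i,j}$, Lemma 1(c) gives
$$\mathbb E_I\,E_i^0f_{i,I}\le\Pr(S_{-i}\cap R_i\ne\emptyset)+3\,\mathbb E\,4^{-I}.$$
Finally, $2^{-J}<2\alpha$, so $\mathbb E\,4^{-I}\le\sum_{j=0}^{J-1}\eta_{j+1}4^{-j}+4^{-J}\le4\alpha+4\alpha^2\le8\alpha$. □

### A.6 LEMMA 3

Consider the finite zero-sum game in which one player picks an ordering and the other picks $R$ with $|R|\le s$. The first player receives
$$\sum_e\lambda_e\big(\mathbb 1[T\le k_e]-\kappa\Pr(S_e\cap R\ne\emptyset)\big).$$
Against any distribution of $R$, the definition of $\kappa_s$ supplies a random ordering that makes every term nonnegative in expectation. By the minimax theorem, one random ordering has nonnegative expected payoff against every $R$. □

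### A.7 THEOREM 1

Put $\Lambda=\ln(2n|\mathcal G|/\delta)$. Let $M_t(g,k)$ be the maximum over $\theta$ of the average of $g(q)\mathbb 1[T_\theta\le k]$ on $z_1,\dots,z_t$, and let $\bar F_t=\mathbb EM_t$. Then $\bar F_t\ge F^\star$. An average over $t+1$ examples is the mean of its leave-one-out averages, so $\bar F_{t+1}\le\bar F_t$.

Steps 1, 2 and 4 below each fail with probability at most $\delta/3$, by a union bound over $O(n|\mathcal G|)$ events.

*Step 1: the pilot estimates $\bar F_n$ at all cutoffs.* For fixed $(g,k)$, the variable $\hat F(g,k)$ has mean $\bar F_n(g,k)$ and changes by at most $1/n$ when one example changes. The same is true of its limit as $k\to\infty$.

For each $g$, split the cutoffs into at most $n+1$ intervals on which $\lfloor n\bar F_n(g,k)\rfloor$ is constant. Apply McDiarmid's inequality at both ends of each interval, using the limit for an unbounded one. Both $\hat F$ and $\bar F_n$ are nondecreasing in $k$, so the bound extends to the interior at an extra cost of $1/n$. Hence
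$$\sup_{g,k}|\hat F(g,k)-\bar F_n(g,k)|\le C\sqrt{\Lambda/n}. \tag{8}$$
Now condition on the pilot. This fixes $\mathcal E$. Since $\hat F(g,\cdot)$ rises in multiples of $1/n$, we have $|\mathcal E|\le n|\mathcal G|$.

*Step 2: the sets hit often.* Fix $e=(g,k)\in\mathcal E$. Let $\mathcal B_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. Then $\mathcal B_t\subseteq\mathcal B_{t-1}$, and $a_{t,e}$ is $\mathcal B_{t-1}$-measurable. Given $\mathcal B_t$, the example $z_t$ is uniform on that multiset. Lemma 2 therefore gives
$$\mathbb E[a_{t,e}\mid\mathcal B_t]\ge M_t(g,k)-C\sqrt{v\ln(2s)/t}.$$
By Azuma's inequality in reverse time,
$$\sum_ta_{t,e}\ge\sum_tM_t(g,k)-C\sqrt{nv\ln(2s)}-C\sqrt{n\Lambda}.$$
The sum $\sum_tM_t(g,k)$ has mean at least $n\bar F_n(g,k)$. Changing $z_i$ moves it by at most $c_i=\sum_{t=i}^n1/t$, and $\sum_ic_i^2=\sum_{t,t'\le n}1/\max(t,t')\le2n$. McDiarmid's inequality now gives, for all $e\in\mathcal E$,
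$$\frac1n\sum_ta_{t,e}\ge\bar F_n(g,k)-C\sqrt{(v\ln(2s)+\Lambda)/n}. \tag{9}$$

*Step 3: the ordering keeps up with every set.* In round $t$, Lemma 3 ensures $\sum_e\lambda_e(\kappa a_{t,e}-b_{t,e})\le0$, whatever $R_t$ is. Each difference lies in $[-1,1]$. By Hoeffding's lemma, $\sum_e\lambda_e$ grows by a factor of at most $\exp(\beta^2/2)$ per round. It starts at $|\mathcal E|$ and bounds each single weight, so
$$\sum_t(\kappa a_{t,e}-b_{t,e})\le\frac{\ln|\mathcal E|}\beta+\frac{n\beta}2\le\sqrt{2n\Lambda}\qquad(e\in\mathcal E). \tag{10}$$

*Step 4: new queries.* The policy $\pi_t$ is determined before $z_t$ is seen, so $b_{t,e}$ has conditional mean $F_{\pi_t}(g,k)$. Azuma's inequality gives
$$F_{\hat\pi}(g,k)=\frac1n\sum_tF_{\pi_t}(g,k)\ge\frac1n\sum_tb_{t,e}-C\sqrt{\Lambda/n}.$$
With (9) and (10), for every $(g,k)\in\mathcal E$,
$$F_{\hat\pi}(g,k)\ge\kappa\bar F_n(g,k)-C\sqrt{(v\ln(2s)+\Lambda)/n}. \tag{11}$$

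*Step 5: the other cutoffs.* Fix any $(g,k)$. If $\hat F(g,k)=0$, then (11) follows from (8). Otherwise, let $k'\le k$ be the largest cutoff with $(g,k')\in\mathcal E$. Then $\hat F(g,k')=\hat F(g,k)$, so (8) gives $\bar F_n(g,k')\ge\bar F_n(g,k)-C\sqrt{\Lambda/n}$. Since $F_{\hat\pi}(g,k)\ge F_{\hat\pi}(g,k')$, inequality (11) holds at $(g,k)$ with a larger constant. The theorem follows from $\bar F_n\ge F^\star$ and (8). □

*Finite action sets.* If $|\Theta|=K$, one can keep a weight for each triple $(\theta,g,k)$ with $(g,k)\in\mathcal E$ and use the top $k$ documents of $\theta$ as its set. The best of these sets has average hit rate $M_n(g,k)$, so McDiarmid's inequality replaces Step 2. The bound then holds with $\ln K$ in place of $v\ln(2s)$. For $s=1$, Lemma 3 is a linear program over doubly stochastic matrices, and a Birkhoff decomposition produces the ordering. This version runs in time polynomial in $n$, $K$, $|\mathcal G|$ and the pool size.

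### A.8 COROLLARIES

*Corollary 1.* The stated budget makes $\epsilon_n\le\epsilon$, and (1) gives the upper bound.

For the lower bound, take $v$ shattered comparisons $(x_i,y_i,y_i')$. The queries $(x_i,\{y_i,y_i'\})$ are distinct, because a comparison and its reverse cannot both lie in a shattered set. With one relevant document, Recall@1 on these queries is binary classification accuracy, and $\Theta$ realizes all $2^v$ labelings. In particular, it contains the Bayes classifier. Rounding a randomized policy to its likelier first document thus at most doubles its regret. Agnostic learning of a class of VC dimension $v$ requires $\Omega((v+\ln(1/\delta))/\epsilon^2)$ examples (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8).

*Corollary 2.* Theorem 1 and (1) give $\mathbb E[g\,w(T_\theta)]\le\mathbb E[g\,w(T_{\hat\pi})]+\epsilon_n$ for all $\theta$, $g$ and $w$. This is the second claim. For the first, add the inequalities for $(\theta',g)$ and $(\theta,1-g)$.

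*Corollary 3.* An empirical distribution function from $n$ samples deviates from the true one by more than $u$, anywhere, with probability at most $2e^{-2nu^2}$ (Massart, 1990). Apply this to $T_{\hat\pi}$ and $T_b$ with $u=\tau/2$. By (1), with probability $1-\delta$ the empirical gain is within $\tau$ of the true gain for all $w$. If $\hat\pi$ is deployed, its true gain is positive. If $b$ is kept, then $V_w(b)\ge V_w(\hat\pi)-2\tau$. Intersect this event with that of Theorem 1. □

### A.9 PROPOSITION 3

Build the shortlist $L$ of Appendix A.3 with $k=k_0$ and $h(t)=\mathbb 1[t\le k_0]$. Each deleted document $y$ can now be chosen with $\mathbb E_Q\psi_{W(y)}(\theta,y)\le1/r$. Draw $\theta\sim Q$ and output $L$ in the order of $\theta$, followed by the rest of the pool.

Let $\varphi(\theta)$ be the maximum, over $y\in R$, of $w(\text{position of }y\text{ in }L\text{ under }\theta)$ when $y\in L$, and of $\psi_{W(y)}(\theta,y)$ otherwise. Then $\varphi\ge w(T_\theta)$, and the expected utility of the output is at least $\mathbb E_Q\varphi-s/r$. Also, $\varphi$ is determined by at most $srk_0$ comparisons, so its weight is at most $srk_0$.

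Appendix A.5 uses only these three properties of the majorants. It therefore applies with $U_i(\theta)=w(T_{\theta,i})$ and $\alpha=\sqrt{v\ln(2sk_0)/t}$, and gives leave-one-out regret at most $C\alpha t$. Let $\pi_t$ be this rule trained on $z_1,\dots,z_{t-1}$, and let $\hat\pi$ be the uniform mixture of the $\pi_t$. Apply Steps 2 and 4 of Appendix A.7 to the single sequence $a_t=b_t=\mathbb E[w(T_{\pi_t})\mid z_1,\dots,z_t]$, evaluated on $z_t$. No union bound over gates or cutoffs is needed, so $\ln(2/\delta)$ replaces $\Lambda$. □
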